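# Zero Specification Error Against the True Worst-Case Policy Value in Confounding Robust Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider worst-case policy evaluation in offline contextual bandits with an unobserved confounder. Ishikawa and He (2023) gave a span condition under which their kernel conditional moment constraints have no specification error. That error is measured against a relaxation of the worst-case value, and they left open when the relaxation is tight. We measure it against the true worst-case value, for every conditional f-constraint. For continuous actions the relaxation is always exact, so the same span condition recovers the true bound. On an arbitrary action space, the error is at most the largest atom of the evaluated policy times the range of the reward, and the constant is optimal. For finitely many actions, the relaxation is strictly loose under all the standard f-divergences, and we remove the error by letting the features depend on the latent propensity. For superlinear f, we obtain finite-sample lower confidence bounds and consistent policy evaluation and learning for the true bound.

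## 1 INTRODUCTION

When a hidden variable affects both the logged actions and the rewards, the value of a new policy is not identified. Sensitivity analysis limits the strength of the confounding and reports the smallest value, $V_{\inf}$, among the models that respect the limit and reproduce the data.

Ishikawa and He (2023) express the limit as a *conditional f-constraint*, a class that contains the marginal sensitivity model of Tan (2006) and all f-divergence balls. They relax the problem twice: first to conditional moment constraints (CMC) on inverse probability weights, and then to finitely many kernel constraints (KCMC). Hence
$$V_{\inf}\ \ge\ V^{\rm CMC}\ \ge\ V^{\rm KCMC}.$$
Their main theorem closes the second gap when the features span a dual solution. The first gap was known to vanish for Tan's binary model (Dorn and Guo, 2023). Their supplementary material shows that some feasible weights come from no latent model, and asks which constraints give a tight bound. Until this gap is controlled, the estimator is not known to be sharp for the f-divergence models that it was designed to handle.

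**Our contributions.** All results below are stated against $V_{\inf}$.

First, we strengthen the main theorem of Ishikawa and He (Theorem 1). With continuous actions, every positive weight satisfying the CMC comes from a latent model, so their span condition gives $V^{\rm KCMC}=V_{\inf}$ for every conditional f-constraint. On general action spaces we bound the gap optimally, by a quantity that involves neither the constraint nor the logging probabilities.

Second, we treat finite action spaces. There, no choice of the original features is sharp for a deterministic policy under a standard f-divergence, apart from a degenerate case (Proposition 1). We introduce lifted constraints and prove that they recover $V_{\inf}$ for every conditional f-constraint, every policy and any finite number of actions (Theorem 2).

Third, we prove consistency of policy evaluation and learning for $V_{\inf}$ (Theorem 3). We need no unique dual solution, no concave policy class and no smoothness of the data distribution.

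**Related work.** Ishikawa, He and Kanamori (2023) quantify $V^{\rm CMC}-V^{\rm KCMC}$, prove asymptotic normality, and cover VC policy classes. Their target is still the relaxed bound. For box constraints, Frauen et al. (2023) give sharp bounds for one discrete or continuous treatment value at a time. Hess et al. (2025) combine per-action bounds for efficient policy learning.

Jin et al. (2022) study a different f-divergence model, placed on counterfactual outcome distributions. Zhang and Zhao (2022) obtain sharp bounds on each mean potential outcome of a binary treatment under a second-moment constraint. They point out that earlier f-divergence methods solve relaxations, and that their own two bounds may not be attainable together. Joint attainability across actions is the difficulty we address.

Our tools have several precedents. Coupling given laws so that their sum is constant is joint mixability (Wang and Wang, 2016), and Feldman and Gilles (1985) discuss continua of random variables with a constant average. Our move on pairs of atoms is the pivotal method of Deville and Tillé (1998). The resulting single exceptional action recalls Shapley–Folkman estimates (Aubin and Ekeland, 1976). The proof of Theorem 2 borrows the c-transform from optimal transport. Ji et al. (2023) use weak duality to obtain causal bounds that stay valid under misspecification, as we do in Theorem 3.

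## 2 BACKGROUNDS AND PROBLEM SETTINGS

### 2.1 Confounded Offline Contextual Bandits

Contexts and actions lie in standard Borel spaces $\mathcal X$ and $\mathcal T$, and $dt$ is a $\sigma$-finite reference measure on $\mathcal T$. The observed law of $(Y,T,X)$ has action density $p(t|x)$ and reward kernel $P_{t,x}$. A policy $\pi(t|x)$ is a density that vanishes where $p$ does. We put
$$r=\frac{\pi(T|X)}{p(T|X)}\,Y$$
and assume $\mathbb E|r|<\infty$.

A *latent model* consists of a law for $U$ given $X$, an action density $\pi_{\rm base}(t|x,u)$ that is positive where $p$ is, and a reward kernel given $(T,X,U)$. These are jointly measurable and reproduce the observed law. All three components may vary, as in the realizability question of Ishikawa and He. The normalized weight
$$W=\frac{p(T|X)}{\pi_{\rm base}(T|X,U)}$$
satisfies $\mathbb E[W|T,X]=1$, and the value of $\pi$ in the model is $\mathbb E[Wr]$.

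### 2.2 Uncertainty Sets and Their Relaxations

A conditional f-constraint consists of a budget $\gamma>0$ and jointly measurable functions $f_{t,x}:[0,\infty)\to[0,\infty]$ that are convex and lower semicontinuous, with $f_{t,x}(1)=0$. A box constraint takes $f_{t,x}=0$ on an interval and $\infty$ elsewhere. A latent model is *admissible* if $\mathbb E f_{T,X}(W)\le\gamma$.

For weights $w(y,t,x)\ge0$ and integrable features $\psi_1,\dots,\psi_D$ of $(t,x)$, define
$$\begin{aligned}
V_{\inf}(\pi)&=\inf\{\mathbb E[Wr]:\ \text{admissible latent models}\},\\
V^{\rm CMC}(\pi)&=\inf\{\mathbb E[wr]:\ \mathbb E f_{T,X}(w)\le\gamma,\ \mathbb E[w|T,X]=1\},\\
V^{\rm KCMC}(\pi)&=\inf\{\mathbb E[wr]:\ \mathbb E f_{T,X}(w)\le\gamma,\ \mathbb E[(w-1)\psi_d]=0\ \text{for all } d\}.
\end{aligned}$$
Only candidates with an integrable objective are included. Taking $w=\mathbb E[W|Y,T,X]$ and applying Jensen's inequality gives $V_{\inf}\ge V^{\rm CMC}\ge V^{\rm KCMC}$.

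Nonnegativity of $f$ is a normalization. Subtracting a tangent $c(t,x)(w-1)$ with $\mathbb E|c|<\infty$ changes neither $V_{\inf}$ nor $V^{\rm CMC}$.

For $\lambda\ge0$ and a function $\eta(t,x)$, the dual objective of the relaxed problems is the expectation of
$$\ell^0=-\lambda\gamma+\eta(T,X)+\inf_{w\ge0}\big\{(r-\eta(T,X))w+\lambda f_{T,X}(w)\big\}.\tag{1}$$
In such infima we always exclude points of infinite cost, even when the multiplier is zero.

The **span condition** says that $\mathbb E\ell^0=V^{\rm CMC}(\pi)$ for some $\lambda\ge0$ and some $\eta\in{\rm span}\{\psi_d\}$. Theorem 1 of Ishikawa and He (2023) states that it implies $V^{\rm KCMC}(\pi)=V^{\rm CMC}(\pi)$.

## 3 LIFTED KERNEL CONDITIONAL MOMENT CONSTRAINTS

By the *finite setting* we mean $\mathcal T=\{1,\dots,K\}$ with $K\ge2$, counting measure, $p>0$ and $Y\in[0,1]$. In this setting the CMC fix the mean of each latent propensity, but do not require the propensities to sum to one for each value of $U$. We restore this requirement through features that take the propensity as an argument.

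### 3.1 The Lifted Program

Let $\Delta$ be the closed probability simplex in $\mathbb R^K$, and set
$$g_{t,x}(q)=q\,f_{t,x}\big(p(t|x)/q\big),\qquad G_x(\mathbf q)=\sum_t g_{t,x}(q_t)\quad(\mathbf q\in\Delta).$$
We extend $g_{t,x}$ to $q=0$ by its limit. It is then convex, lower semicontinuous and nonnegative on $[0,1]$, and it vanishes at $p(t|x)$. Let $\mathcal H$ be the space of bounded measurable functions on $[0,1]\times\mathcal T\times\mathcal X$ that are continuous in the first argument.

Given $\psi_1,\dots,\psi_D\in\mathcal H$, we define $V^{\rm LKCMC}(\pi)$ as the infimum of $\mathbb E[\pi(T|X)Y/Q]$. The infimum runs over random $Q\in(0,1]$ and $\mathbf q\in\Delta$, jointly distributed with the data, such that $\mathbb E[1/Q]<\infty$ and
$$\mathbb E\frac{g_{T,X}(Q)}{Q}\le\gamma,\qquad \mathbb E\,G_X(\mathbf q)\le\gamma,\qquad \mathbb E\frac{\psi_d(Q,T,X)}{Q}=\mathbb E\sum_t\psi_d(q_t,t,X)\quad\text{for all }d.\tag{2}$$

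An admissible latent model satisfies (2) with $\mathbf q=\pi_{\rm base}(\cdot|X,U)$ and $Q=q_T$. Hence $V^{\rm LKCMC}\le V_{\inf}$. A feature of the form $p(t|x)\psi(t,x)$ gives back the original constraint $\mathbb E[(w-1)\psi]=0$ for $w=p/Q$.

### 3.2 The Dual Problem

For $\lambda,\mu\ge0$ and $h\in\mathcal H$, let $J_\pi(\lambda,\mu,h)=\mathbb E\ell$, where
$$\ell=-(\lambda+\mu)\gamma+\inf_{0<Q\le1}\frac{\pi(T|X)Y+h(Q,T,X)+\lambda g_{T,X}(Q)}{Q}+\inf_{\mathbf q\in\Delta}\Big\{\mu G_X(\mathbf q)-\sum_t h(q_t,t,X)\Big\}.\tag{3}$$
Evaluating the two infima at a feasible point of (2) shows that
$$J_\pi(\lambda,\mu,h)\le V^{\rm LKCMC}(\pi)\le V_{\inf}(\pi)\qquad\text{for } h\in{\rm span}\{\psi_d\}.\tag{4}$$
Maximizing $J_\pi$ over the span is a concave problem in $D+2$ variables.

The infimum over $\Delta$ is tractable for large $K$ when $h$ is Lipschitz in $q$. Each $g_{t,x}$ is monotone on either side of $p(t|x)$. Moving coordinates toward $p(\cdot|x)$ therefore takes any $\mathbf q$ to a point of $\Delta\cap(p(\cdot|x)+\delta\mathbb Z^K)$ within $\ell_1$-distance $2K\delta$, without increasing $G_x$. Dynamic programming over partial sums minimizes over this grid in $O(K/\delta^2)$ operations.

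## 4 THEORETICAL ANALYSIS

We first study the specification error against $V_{\inf}$ and then turn to estimation. The proofs are in the appendix.

### 4.1 Specification Error

Let $\omega(t,x)$ be the diameter of the support of $P_{t,x}$, and let $\pi(\{t\}|x)$ be the probability that the policy plays exactly $t$. With $0\cdot\infty=0$, put
$$A(\pi)=\mathbb E\Big[\sup_t\ \pi(\{t\}|X)\,\omega(t,X)\Big].$$

**Theorem 1 (Specification error against the true bound).** *Consider any action space and any conditional f-constraint.*

*(a) If $A(\pi)<\infty$, then*
$$V^{\rm CMC}(\pi)\le V_{\inf}(\pi)\le V^{\rm CMC}(\pi)+A(\pi).$$
*In particular, if $\pi(\cdot|x)$ has no atoms for almost every $x$, the span condition implies*
$$V^{\rm KCMC}(\pi)=V_{\inf}(\pi).$$

*(b) If $T$ given $X$ has no atoms, then every $w>0$ with $\mathbb E[w|T,X]=1$ is realized by a latent model in which $W=w(Y,T,X)$ almost surely.*

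*(c) The constant in (a) is optimal. Fix a single context, a policy on $K\ge2$ actions, and $f_{t,x}=f$ finite on $(0,\infty)$. The supremum of $V_{\inf}-V^{\rm CMC}$ over budgets and observed laws with $Y\in[0,1]$ equals $\max_t\pi(t)$.*

For continuous actions, the answer to the open question is thus that every conditional f-constraint is tight. This needs no boundedness or continuity of the reward. For finitely many actions and rewards in $[0,1]$, the error is at most $\mathbb E\max_t\pi(t|X)$, which is $O(1/K)$ for nearly uniform policies.

The next result shows that the error caused by atoms is not confined to large budgets.

**Proposition 1 (The relaxation is loose for finitely many actions).** *In the finite setting, suppose each $f_{t,x}$ vanishes only at $1$, and let $\pi$ be deterministic. If $V^{\rm CMC}(\pi)$ exceeds its limit as $\gamma\to\infty$, then for every choice of features*
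$$V^{\rm KCMC}(\pi)\le V^{\rm CMC}(\pi)<V_{\inf}(\pi).$$

After normalization, this covers all seven divergences listed by Ishikawa and He: KL, reverse KL, Jensen–Shannon, squared Hellinger, Pearson $\chi^2$, Neyman $\chi^2$ and total variation.

**Example 1 (Deterministic policies).** In the finite setting, let $f_{t,x}=f$ and let $\pi$ be deterministic. Write $p=p(t|x)$. Then $V_{\inf}$ equals the CMC bound for the cost
$$f^\sharp_{t,x}(w)=f(w)+\frac{w-p}{p}\,f\Big(\frac{(1-p)w}{w-p}\Big)\quad(w>p),$$
with $f^\sharp_{t,x}=\infty$ for $w\le p$. For Neyman's $f(w)=(w-1)^2/w$, this gives $f^\sharp=f/(1-p)$ on $w>p$. With two equally likely actions, the relaxation therefore lets the confounder spend twice its budget.

The lifted constraints remove the error for all policies.

**Theorem 2 (No specification error for finitely many actions).** *Consider the finite setting, with any policy and any conditional f-constraint.*

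*(a) Strong duality holds for the true bound:*
$$V_{\inf}(\pi)=\sup_{\lambda,\mu>0,\ h\in\mathcal H}J_\pi(\lambda,\mu,h).$$
*Consequently, for every $\varepsilon>0$ a single lifted feature gives error at most $\varepsilon$. If $(\lambda^*,\mu^*,h^*)$ maximizes $J_\pi$ over $[0,\infty)^2\times\mathcal H$ and $h^*\in{\rm span}\{\psi_d\}$, then*
$$V^{\rm LKCMC}(\pi)=V_{\inf}(\pi).$$

*(b) Suppose that, for some $\kappa\in(0,1)$, we have $p\ge\kappa$, $f_{t,x}\le1/\kappa$ on $[1-\kappa,1+\kappa]$, and $f_{t,x}=\infty$ on $(1/\kappa,\infty)$. Then a maximizer exists, with $h^*$ convex and Lipschitz in $q$. For arbitrary lifted features,*
$$0\le V_{\inf}-V^{\rm LKCMC}\le\Big(1+\frac1\kappa\Big)\inf_{h\in{\rm span}\{\psi_d\}}\mathbb E\sum_t\sup_q|h-h^*|(q,t,X).$$

### 4.2 Consistency of Policy Evaluation and Learning

We now observe $n$ independent samples, with empirical mean $\hat{\mathbb E}_n$. Like Ishikawa and He, we treat $p(t|x)$ as known. Fix $M\ge1$ and a policy class $\Pi$. We consider two cases.

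- **Continuous case.** $T$ given $X$ has no atoms. We use the original loss $\ell=\ell^0$ of (1), with features of $(t,x)$.
- **Finite case.** The finite setting holds with $p\ge1/M$. We use the lifted loss (3), with features of $(q,t,x)$.

**Assumption 1.** The spaces $\mathcal X,\mathcal T$ are compact metric, $Y\in[0,1]$, and:

1. $f_{t,x}\ge f_0$ for a function $f_0$ with $f_0(w)/w\to\infty$ as $w\to\infty$.
2. The features $\psi_1,\psi_2,\dots$ are continuous and bounded by one, and their span is uniformly dense in the continuous functions.
3. The ratios $\{\pi/p:\pi\in\Pi\}$ are bounded by $M$ and form a pointwise measurable class. For some $v\ge1$, every probability law $P'$ and every $\varepsilon\in(0,1]$, this class contains an $\varepsilon M$-net in $L^1(P')$ of size at most $(e/\varepsilon)^v$.

The first condition covers KL, Pearson $\chi^2$, bounded boxes, and any divergence combined with a bounded box. The second holds for normalized sections of a universal kernel at a dense sequence of points. The covering bound in the third holds for bounded VC-subgraph classes.

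For $R\ge1$, let $\Theta_{D,R}$ consist of $\lambda,\mu\in[1/R,R]$ and $\alpha\in\mathbb R^D$ with $\|\alpha\|_1\le R$. We take $h=\sum_d\alpha_d\psi_d$. In the continuous case this sum is $\eta$, and $\mu$ is unused. The estimator is
$$\hat V(\pi)=\max_{\Theta_{D,R}}\hat{\mathbb E}_n\ell .$$
Define the known constants
$$B_R=\sup\{w\ge0:f_0(w)\le2MR^2(1+w)\},\qquad L_R=4R^2(\gamma+MB_R).$$

**Theorem 3 (Consistency for the true bound).** *Under Assumption 1, the specification error*
$$s_{D,R}=\sup_{\pi\in\Pi}\Big\{V_{\inf}(\pi)-\max_{\Theta_{D,R}}\mathbb E\ell\Big\}$$
*tends to zero as $D,R\to\infty$. For a universal constant $C$, put*
$$\varepsilon_n=CL_R\sqrt{\frac{(D+v)\log(eRn)+\log(1/\delta)}{n}}.$$
*With probability at least $1-\delta$,*
$$V_{\inf}(\pi)-s_{D,R}-\varepsilon_n\le\hat V(\pi)\le V_{\inf}(\pi)+\varepsilon_n\qquad\text{for all }\pi\in\Pi,$$
*and every maximizer $\hat\pi$ of $\hat V$ satisfies $V_{\inf}(\hat\pi)\ge\sup_\Pi V_{\inf}-s_{D,R}-2\varepsilon_n$.*

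*If $D_n,R_n\to\infty$ and $L_{R_n}^2D_n\log n/n\to0$, then $\sup_\Pi|\hat V-V_{\inf}|\to0$ and $V_{\inf}(\hat\pi)\to\sup_\Pi V_{\inf}$ in probability.*

The tuning depends on the problem only through $f_0$, $\gamma$ and $M$. For any $D$ and $R$, the quantity $\hat V-\varepsilon_n$ is a simultaneous lower confidence bound for $V_{\inf}$.

## 5 CONCLUSION

The conditional moment relaxation is exact for continuous actions, and in general its error is governed by the largest atom of the policy. For finitely many actions, features that depend on the latent propensity remove the error.

Some limits remain. For mixed or countably infinite action spaces we prove only the bound of Theorem 1. Our consistency result needs superlinear $f$ and gives no rate for $s_{D,R}$. Finally, our latent models are only measurable in the action, which is all that the sensitivity model asks. Assuming smoothness across actions could give tighter bounds.

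## A Proof of Theorem 1

### A.1 A Balanced Coupling

We give each action a uniform random variable and reveal its binary digits gradually. The revelations are coordinated so that the total propensity never changes. Below, $\rho(\varphi)$ denotes $\int\varphi\,d\rho$.

**Lemma 1.** *Let $m$ be a probability measure on $[0,1]$. Let $a_t(s)\in(0,\infty)$ be jointly measurable on $[0,1]^2$, with $\int_0^1a_t(s)\,ds=1$ for all $t$. Let $U=(U_1,U_2,\dots)$ be independent uniform variables. There are probability measures $\rho_t$ on $[0,1]$, jointly measurable in $(t,U)$, such that:*

*(i) $\mathbb E\rho_t$ is Lebesgue measure for every $t$;*

*(ii) $\int\rho_t(a_t)\,m(dt)=1$ almost surely;*

*(iii) almost surely, $\rho_t$ is a point mass for all $t$ with at most one exception, which is an atom of $m$.*

*If $m$ and $a$ depend measurably on a parameter $x$, so does $\rho$.*

*Proof.* After $k$ steps, the state of $t$ is a dyadic interval $I$, with halves $I^-$ and $I^+$, and a number $b\in(0,1)$. It represents the measure
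$$\rho_t^k=(1-b)\,{\rm Unif}(I^-)+b\,{\rm Unif}(I^+).$$
Initially $I=[0,1]$ and $b=1/2$. When a move sends $b$ to $0$ or $1$, we rewrite the resulting measure as the state $(I^-,1/2)$ or $(I^+,1/2)$, and say that $t$ is *refined*. For fixed $I$, the number $\rho^k_t(a_t)$ is affine in $b$. Call its slope $\sigma_t$.

Enumerate the atoms of $m$, and fix a sequence of pairs of distinct positive integers in which every pair occurs infinitely often. Step $k$ uses $U_k$ to make two moves, each of which preserves the identity $\int\rho_t^k(a_t)\,m(dt)=1$.

*Move on the non-atoms.* These all have $b=1/2$, so $|\sigma_t|\le2\rho_t^{k-1}(a_t)$. Hence $\sigma$ is integrable for the atomless part $m_c$ of $m$. The function
$$z\mapsto\int_{t\le z}\sigma_t\,m_c(dt)-\int_{t>z}\sigma_t\,m_c(dt)$$
is continuous and has opposite values at $0$ and $1$. Let $z$ be its smallest zero in $[0,1]$. With probability $1/2$, send $b$ to $1$ for all non-atoms $t\le z$ and to $0$ for the other non-atoms. Otherwise do the reverse.

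*Move on the atoms.* If the $k$-th pair does not label two atoms, do nothing. If it labels $t$ and $t'$, take a line through $(b_t,b_{t'})$ along which
$$m(\{t\})\sigma_tb_t+m(\{t'\})\sigma_{t'}b_{t'}$$
is constant. Take the horizontal line if both slopes vanish. Jump to one of the two points where the line meets the boundary of the unit square, with probabilities that make the mean jump zero. At least one of $t,t'$ is refined.

Every jump has conditional mean zero. Thus $\rho_t^k(\varphi)$ is a martingale for each $t$ and each integrable $\varphi$.

If $t$ is refined infinitely often, $\rho^k_t$ converges weakly to a point mass. This happens for every non-atom, and for at least one of any two atoms. Bounded martingale convergence, applied to a countable dense subset of $C[0,1]$, shows that almost surely all atoms have weak limits. Let $\rho_t$ be the limit, or Lebesgue measure where there is none. This proves (iii).

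For continuous $\varphi$ we have
$$\rho^k_t(\varphi)=\mathbb E[\rho_t(\varphi)\mid U_1,\dots,U_k].$$
A monotone class argument extends this to all nonnegative Borel $\varphi$. The case $k=0$ is (i). Taking $\varphi=a_t$, Lévy's upward theorem gives $\rho_t^k(a_t)\to\rho_t(a_t)$ almost surely, for each $t$. By Fubini's theorem and Fatou's lemma, $\int\rho_t(a_t)\,m(dt)\le1$ almost surely. This integral has expectation one by (i), which proves (ii).

Finally, the atoms of a probability kernel can be enumerated measurably in $x$. The smallest zero, the jumps and the limits above are then measurable in $x$ as well. ∎

### A.2 Construction of the Latent Model

Let $w$ be feasible for $V^{\rm CMC}$. The weight $(1-\varepsilon)w+\varepsilon$ is also feasible, and its objective tends to that of $w$ as $\varepsilon\downarrow0$. After a change on a null set, we may therefore assume that $0<w<\infty$ and $\int w\,dP_{t,x}=1$ everywhere.

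Identify $\mathcal T$ with a Borel subset of $[0,1]$, and fix $x$. Let $y_t(s)$ be the quantile function of the tilted law $w\,dP_{t,x}$, with the value $y_t(1/2)$ at $s=0,1$. Apply Lemma 1 with
$$m(dt)=p(t|x)\,dt,\qquad a_t(s)=1/w(y_t(s),t,x),$$
and $a_t\equiv1$ outside $\mathcal T$. The lemma applies because, for every Borel set $B$,
$$\int_0^1a_t(s)\mathbf 1\{y_t(s)\in B\}\,ds=P_{t,x}(B).\tag{5}$$

Take $U$ independent of $X$, and define
$$\pi_{\rm base}(t|x,U)=p(t|x)\,\rho_t(a_t),\qquad \mathbb P(Y\in B\mid t,x,U)=\frac{\rho_t(a_t\mathbf 1\{y_t\in B\})}{\rho_t(a_t)}.$$
On the null sets where (ii) fails or $\rho_t(a_t)=\infty$, use $p$ and $P_{t,x}$ instead. By (ii), $\pi_{\rm base}$ is a density, and it is positive where $p$ is. By (i) and (5), the model reproduces the observed law.

*Admissibility.* The function $\tilde f(z)=zf_{t,x}(1/z)$ is convex on $(0,\infty)$. Jensen's inequality and (i) give
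$$\mathbb E f_{T,X}(W)=\mathbb E\!\int\tilde f(\rho_t(a_t))\,m(dt)\le\mathbb E\!\int\!\!\int_0^1\tilde f(a_t(s))\,ds\,m(dt)=\mathbb E f_{T,X}(w)\le\gamma .$$

*Value.* Compare the reward kernel with the law of $y_t$ under $\rho_t$. By (i), the latter gives the absolutely convergent value
$$\mathbb E\int\pi(t|X)\,\rho_t(y_t)\,dt=\mathbb E[wr].$$
The two laws coincide whenever $\rho_t$ is a point mass. At the one possible exception, both are carried by the support of $P_{t,x}$. Their means differ there by at most $\omega(t,x)$, and so do their absolute first moments. Hence $Wr$ is integrable and
$$|\mathbb E[Wr]-\mathbb E[wr]|\le A(\pi).$$
Taking the infimum over $w$ proves the inequality in (a). The last claim of (a) follows because $A(\pi)=0$ and the span condition gives $V^{\rm KCMC}=V^{\rm CMC}$.

For (b), note that the construction of the model used only $w>0$ and $\mathbb E[w|T,X]=1$. If $m$ has no atoms, every $\rho_t$ is a point mass, say at $s_t$. Then $Y=y_T(s_T)$ and $W=1/a_T(s_T)=w(Y,T,X)$.

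### A.3 Optimality of the Constant

The upper bound in (c) follows from (a). For the lower bound, let $t_0$ maximize $\pi$. Take $p>0$ with $p(t_0)=1-\varepsilon$, and let $Y$ be Bernoulli$(1-\varepsilon)$ under every action.

Put $w=(1-\varepsilon)/\varepsilon$ on $\{Y=0\}$ and $w=\varepsilon/(1-\varepsilon)$ on $\{Y=1\}$. This weight is feasible for large $\gamma$, so $V^{\rm CMC}\le\varepsilon$. Every latent model has $W\ge p(T)$, so
$$V_{\inf}\ge\mathbb E[\pi(T)Y]\ge\pi(t_0)(1-\varepsilon)^2.$$
Let $\varepsilon\downarrow0$. ∎

## B Proofs for Deterministic Policies

Let $\tau=\tau(X)$ be the action chosen by $\pi$. In a latent model, write $q_t=\pi_{\rm base}(t|X,U)$ and $p_t=p(t|X)$. The cost of the model is $\mathbb Ef_{T,X}(W)=\mathbb E G_X(\mathbf q)$.

*Proof of Proposition 1.* Let $V(\gamma')$ be the CMC bound at budget $\gamma'\ge0$. It is convex and nonincreasing, and $V(0)=\mathbb E r$. It has not reached its infimum at $\gamma$, so it is strictly decreasing on $[0,\gamma]$.

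Suppose that a sequence of admissible models has values tending to $V(\gamma)$. For the $k$-th model, put
$$c_k=\mathbb E\sum_{t\ne\tau}g_{t,X}(q_t).$$
Consider the weight equal to $\mathbb E[W|Y,T,X]$ on $\{T=\tau\}$ and to $1$ elsewhere. It has the same value as the model and is feasible at budget $\gamma-c_k$. Strict monotonicity forces $c_k\to0$.

Each $g_{t,x}$ is convex and vanishes only at $p(t|x)$, and the law of $X$ does not depend on $k$. Hence $\sum_{t\ne\tau}|q_t-p_t|\to0$ in probability. Since the propensities sum to one, $Z=q_\tau/p_\tau\to1$ in probability. As $\mathbb EZ=1$, we get $\mathbb E|Z-1|=2\mathbb E(1-Z)_+\to0$.

Let $\bar y\in[0,1]$ be the mean reward of action $\tau$ given $(X,U)$. The value of the model is $\mathbb E\bar y$, while $\mathbb Er=\mathbb E[Z\bar y]$. The values therefore tend to $V(0)>V(\gamma)$, a contradiction. ∎

*Proof for Example 1.* Jensen's inequality over $t\neq\tau$ gives
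$$G_X(\mathbf q)\ge q_\tau f\Big(\frac{p_\tau}{q_\tau}\Big)+(1-q_\tau)f\Big(\frac{1-p_\tau}{1-q_\tau}\Big)=q_\tau f^\sharp_{\tau,X}\Big(\frac{p_\tau}{q_\tau}\Big).$$
Equality holds when $q_t$ is proportional to $p_t$ over $t\ne\tau$. The middle expression is convex in $q_\tau$, so $f^\sharp$ is convex. For any admissible model, the weight used in the preceding proof is therefore feasible for $f^\sharp$ and has the same value.

Conversely, let $w$ be feasible for $f^\sharp$. Draw $U$ from $w\,dP_{\tau,X}$, set $q_\tau=p_\tau/w(U,\tau,X)$, and share $1-q_\tau$ among the other actions in proportion to $p_t$. Let the reward be $U$ under action $\tau$, and draw it from $P_{t,X}$ otherwise. This model is admissible and has value $\mathbb E[wr]$. ∎

## C Proof of Theorem 2

We use four standard facts. Measurability of infima is understood up to null sets.

- **Minimax** (Sion, 1958). On a product of convex sets, the first of which is compact, a separately continuous and separately affine real function satisfies $\min\sup=\sup\min$.
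- **Young measures** (Valadier, 1990). Let $S$ be compact metric. The probability kernels $\nu$ from $\mathcal X$ to $S$, modulo null sets, form a compact convex set in the topology generated by the maps $\nu\mapsto\mathbb E_\nu c$, with $c(x,s)$ bounded, measurable and continuous in $s$. If instead $c\ge0$ is measurable and lower semicontinuous in $s$, this map is lower semicontinuous.
- **Measurable selection** (see Rockafellar and Wets, 1998, Chapter 14). A jointly measurable function that is lower semicontinuous in a compact metric variable has a measurable minimizer in that variable.
- **Lagrange multipliers.** If a real convex function has a finite infimum over a convex set under one strictly feasible real convex inequality, then that inequality has a nonnegative multiplier with no duality gap.

We abbreviate $p_t=p(t|x)$ and $\pi_t=\pi(t|x)$.

### C.1 A Compact Formulation

Let
$$S_x=\Delta\times\prod_t{\rm supp}\,P_{t,x},$$
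with elements $(\mathbf q,\mathbf y)$. Let $\mathcal N$ be the set of kernels $\nu_x$ carried by $S_x$ with $\mathbb E_\nu G_X(\mathbf q)\le\gamma$. It is nonempty, convex and compact.

Call $\nu$ *compatible* if
$$\mathbb E_\nu\sum_tq_t\,\varphi(y_t,t,X)=\mathbb E\varphi(Y,T,X)\qquad\text{for all }\varphi\in\mathcal H.$$
Equivalently, for almost every $x$, we have $\int q_t\mathbf 1\{y_t\in B\}\,d\nu_x=p_tP_{t,x}(B)$ for all $t$ and all Borel $B$.

Such a kernel may have $q_t=0$, which a latent model may not. The next lemma shows that this does not lower the infimum.

**Lemma 2.** *Every compatible $\nu\in\mathcal N$ satisfies $\mathbb E_\nu\sum_t\pi_ty_t\ge V_{\inf}(\pi)$.*

*Proof.* Work conditionally on $X=x$. Let $\xi_t$ be the uniform rank of $q_t$, with ties broken by extra randomization, and put
$$\Lambda_t(s)=p_t^{-1}\,\mathbb E[q_t\mathbf 1\{\xi_t\le s\}].$$
This function is continuous, convex and nondecreasing, with $\Lambda_t(0)=0$ and $\Lambda_t(1)=1$. In particular $\Lambda_t(s)\le s$. Let $F_t$ be the distribution function of $P_{t,x}$, and let $F_t^+(u)=\inf\{y:F_t(y)>u\}$ be its right-continuous inverse.

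For $\varepsilon\in(0,1)$, define a latent model by $U=(\mathbf q,\xi_1,\dots,\xi_K)$ and $\pi_{\rm base}(t|x,U)=(1-\varepsilon)q_t+\varepsilon p_t$. Let the reward of action $t$ be
$$F_t^+\big((1-\varepsilon)\Lambda_t(\xi_t)+\varepsilon\xi_t\big).$$
Action $t$ has probability $p_t$. Given $T=t$, the rank $\xi_t$ has the continuous distribution function $(1-\varepsilon)\Lambda_t(s)+\varepsilon s$, so the observed reward has law $P_{t,x}$. The cost is at most $(1-\varepsilon)\gamma$ by convexity. Thus the model is admissible.

As $\varepsilon\downarrow0$, the reward decreases to $F_t^+(\Lambda_t(\xi_t))$. It remains to show that this limit is stochastically no larger than $y_t$.

Fix $y$ with $\beta=\nu_x(y_t\le y)>0$. Among events of probability $\beta$, the event $\{\xi_t\le\beta\}$ minimizes the integral of $q_t$. Compatibility therefore gives $F_t(y)\ge\Lambda_t(\beta)$. Let $s<\beta$.

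- If $\Lambda_t(\beta)>0$, convexity gives $\Lambda_t(s)<\Lambda_t(\beta)\le F_t(y)$, so $F_t^+(\Lambda_t(s))\le y$.
- If $\Lambda_t(\beta)=0$, then $F_t^+(\Lambda_t(s))=\min{\rm supp}\,P_{t,x}$. This is at most $y$, because $\beta>0$ and $y_t$ lies in the support.

In both cases, $F_t^+(\Lambda_t(\xi_t))\le y$ with probability at least $\beta$. ∎

### C.2 Strong Duality

For $\varphi\in\mathcal H$, put
$$c_\varphi(x,\mathbf q,\mathbf y)=\sum_t\{\pi_ty_t-q_t\varphi(y_t,t,x)\}.$$
The supremum of $\mathbb E\varphi+\mathbb E_\nu c_\varphi$ over $\varphi$ is infinite unless $\nu$ is compatible. Lemma 2 and the minimax theorem give
$$\sup_{\varphi\in\mathcal H}\ \min_{\nu\in\mathcal N}\ \{\mathbb E\varphi+\mathbb E_\nu c_\varphi\}\ge V_{\inf}.$$

Given $\varepsilon>0$, choose $\varphi$ for which the minimum is at least $V_{\inf}-\varepsilon$. The cost constraint is strictly feasible, since $\mathbf q=p(\cdot|x)$ costs nothing. So there is $\mu_0\ge0$ such that
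$$\mathbb E\varphi+\mathbb E_\nu[c_\varphi+\mu_0G_X]-\mu_0\gamma\ge V_{\inf}-\varepsilon$$
for every kernel on $S_x$ of finite expected cost.

Set $\mu=\mu_0+\varepsilon$, and take for $\nu_x$ the point mass at a measurable minimizer of $c_\varphi+\mu G_x$ over $S_x$. Its cost is bounded, because $c_\varphi$ is bounded and $\mu>0$. We obtain
$$\Phi(\mu,\varphi):=-\mu\gamma+\mathbb E\varphi+\mathbb E\inf_{S_X}\{c_\varphi+\mu G_X\}\ \ge\ V_{\inf}-(1+\gamma)\varepsilon.\tag{6}$$

For any $\varphi\in\mathcal H$, define
$$h_\varphi(q,t,x)=\max_{y\in{\rm supp}\,P_{t,x}}\{q\,\varphi(y,t,x)-\pi_ty\}.$$
This function lies in $\mathcal H$ and is convex and Lipschitz in $q$. Almost surely,
$$\frac{\pi(T|X)Y+h_\varphi(Q,T,X)}{Q}\ge\varphi(Y,T,X)\qquad\text{for all }Q\in(0,1].$$
For $h=h_\varphi$, the second infimum in (3) equals $\inf_{S_X}\{c_\varphi+\mu G_X\}$. Since $g\ge0$,
$$J_\pi(\lambda,\mu,h_\varphi)\ge\Phi(\mu,\varphi)-\lambda\gamma\qquad\text{for all }\lambda,\mu\ge0.\tag{7}$$
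Let $\lambda,\varepsilon\downarrow0$ in (6) and (7). Together with (4), this proves all the claims of (a). It also shows that $\sup\Phi=V_{\inf}$.

### C.3 Dual Attainment and Approximation

Assume the conditions of (b). Finite cost then forces $q_t\ge\kappa p_t\ge\kappa^2$.

For $\varphi=(\varphi_t)\in C[0,1]^K$, write $\bar\varphi_t=\int\varphi_t\,dP_{t,x}$ and
$$\Phi_x(\mu,\varphi)=\sum_tp_t\bar\varphi_t+\inf_{S_x}\{c_\varphi+\mu G_x\}.$$
Thus $\Phi=-\mu\gamma+\mathbb E\Phi_X$, and $\Phi_x(\mu,0)\ge0$. Averaging over $y_t\sim P_{t,x}$ gives, for every $\mathbf q$ of finite cost,
$$\Phi_x(\mu,\varphi)\le1+\mu G_x(\mathbf q)-\sum_t(q_t-p_t)\bar\varphi_t.\tag{8}$$
With $\mathbf q=p(\cdot|x)$ this shows $\Phi_x\le1$, so we may restrict to $\mu\le1/\gamma$.

We now make three replacements, none of which decreases $\Phi_x$.

1. Replace $\varphi_t(y)$ by $\min_{\kappa^2\le q\le1}\{\pi_ty+h_\varphi(q,t,x)\}/q$. This does not decrease $\varphi_t$ on the support, and does not increase $h_\varphi$ on $[\kappa^2,1]$. The new function is $\kappa^{-2}$-Lipschitz.
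2. Add a common constant to all the $\varphi_t$ so that $\bar\varphi_1=0$. This leaves $\Phi_x$ unchanged.
3. If $\Phi_x<0$, replace $\varphi$ by $0$.

Apply (8) with $\mathbf q=p(\cdot|x)\pm\frac{\kappa^2}{2}(\mathbf e_t-\mathbf e_1)$. All ratios $p_s/q_s$ lie in $[1-\kappa,1+\kappa]$, so $G_x(\mathbf q)\le1/\kappa$. Hence
$$|\bar\varphi_t|\le\frac2{\kappa^2}\Big(1+\frac1{\gamma\kappa}\Big).$$
By the Arzelà–Ascoli theorem, we may restrict $\varphi$ to a compact subset of $C[0,1]^K$ that depends on neither $x$ nor $\mu$.

The function $\Phi_x$ is jointly upper semicontinuous, being an infimum of continuous functions. Its maximum over this compact set is therefore upper semicontinuous in $\mu$, and it lies in $[0,1]$. By Fatou's lemma, $-\mu\gamma+\mathbb E\max_\varphi\Phi_X(\mu,\varphi)$ is upper semicontinuous, so it has a maximizer $\mu^*\in[0,1/\gamma]$. Measurable selection gives $\varphi^*\in\mathcal H$ with $\Phi(\mu^*,\varphi^*)=V_{\inf}$. By (7), $(0,\mu^*,h^*)$ maximizes $J_\pi$ for $h^*=h_{\varphi^*}$.

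Finally, replace $h^*$ by any $h$ in the span, and put $e(t,x)=\sup_q|h-h^*|(q,t,x)$. The first infimum in (3) changes by at most $e(T,X)/(\kappa p(T|X))$, and the second by at most $\sum_te(t,X)$. Take expectations and apply (4). ∎

## D Proof of Theorem 3

In the continuous case, read $\eta$ for $h$ and omit $\mu$.

### D.1 The Loss Is Bounded and Lipschitz

Let $\lambda,\mu\in[1/R,R]$, $\|h\|_\infty\le R$ and $\pi/p\le M$. In the finite case, substitute $w=p/Q$. In both cases the first infimum has the form
$$\inf_w\{w\,c(w)+\lambda f_{t,x}(w)\},\qquad |c|\le2MR,$$
and $w=1$ is allowed. Comparing with $w=1$, we may restrict to the set where $f_{t,x}(w)\le2MR^2(1+w)$. On this set $w\le B_R$ and $f_{t,x}(w)\le4MR^2B_R$.

In the finite case $K\le M$. Comparing with $\mathbf q=p(\cdot|x)$ restricts the second infimum to $G_x\le2MR^2$.

These restricted sets do not depend on the parameters or the policy. It follows that $|\ell|\le L_R$ and
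$$|\ell-\ell'|\le L_R\Big(|\lambda-\lambda'|+|\mu-\mu'|+d(h,h')+\frac{|\pi-\pi'|(T|X)}{M\,p(T|X)}\Big).\tag{9}$$
Here $d(h,h')$ is $\max_t\sup_q|h-h'|(q,t,X)$ in the finite case and $|\eta-\eta'|(T,X)$ in the continuous case.

### D.2 The Specification Error Vanishes

Fix a policy with $\pi/p\le M$. We first show that the supremum of $\mathbb E\ell$ over positive multipliers and bounded $h$ is $V_{\inf}(\pi)$. In the finite case, with $h\in\mathcal H$, this is Theorem 2(a).

In the continuous case, the convex set
$$\mathcal C=\{w\ge0:\mathbb Ef_{T,X}(w)\le\gamma\}$$
is closed in $L^1$ by Fatou's lemma, and uniformly integrable by superlinearity. It is therefore weakly compact. The minimax theorem gives
$$V^{\rm CMC}=\sup_{\eta\text{ bounded}}\ \min_{w\in\mathcal C}\ \mathbb E[\eta+(r-\eta)w].$$
As in the derivation of (6), take a multiplier for the cost, increase it by $\varepsilon$, and insert a measurable pointwise minimizer. This minimizer exists and has bounded cost by Section D.1. Together with weak duality, we obtain $\sup\mathbb E\ell^0=V^{\rm CMC}$, which equals $V_{\inf}$ by Theorem 1.

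Next we approximate $h$ by features. In the finite case, $x\mapsto h(\cdot,\cdot,x)$ is a bounded measurable map into the separable space $C([0,1]\times\mathcal T)$. It is therefore an $L^1$ limit of continuous maps. In the continuous case, $\eta$ is an $L^1$ limit of continuous functions. Truncate the approximants at $\|h\|_\infty$ and approximate them uniformly from the span. This gives $h_j$ in the span with
$$\|h_j\|_\infty\le\|h\|_\infty+1,\qquad \mathbb E\,d(h_j,h)\to0.$$
By (9), applied with one fixed radius, the expected losses converge. Each $h_j$, with the given multipliers, belongs to $\Theta_{D,R}$ for large $D$ and $R$. Hence
$$V_{D,R}(\pi):=\max_{\Theta_{D,R}}\mathbb E\ell\ \uparrow\ V_{\inf}(\pi).$$

To make this uniform, let $\bar\Pi$ be the closure of $\{\pi/p:\pi\in\Pi\}$ in $L^1$ of the observed law. It is compact by the covering assumption, and its elements are again policy ratios bounded by $M$.

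On $\bar\Pi$, the function $V_{D,R}$ is continuous by (9). The value in each latent model is continuous by dominated convergence, since $W$ is integrable. So $V_{\inf}$ is upper semicontinuous. The upper semicontinuous functions $V_{\inf}-V_{k,k}$ decrease to zero on a compact set, and by Dini's theorem they do so uniformly. Monotonicity in $D$ and $R$ gives $s_{D,R}\to0$.

### D.3 Uniform Convergence

The set $\Theta_{D,R}$ has an $\varepsilon$-net in the $\ell_1$ norm of size at most $(1+6R/\varepsilon)^{D+2}$. By (9), the losses indexed by $\Theta_{D,R}\times\Pi$ have a $2L_R\varepsilon$-net in the empirical $L^1$ norm of size at most
$$N=(1+6R/\varepsilon)^{D+2}(e/\varepsilon)^v.$$
Symmetrization and the maximal inequality for finitely many Rademacher averages give
$$\mathbb E\sup|\hat{\mathbb E}_n\ell-\mathbb E\ell|\le4L_R\varepsilon+2L_R\sqrt{2\log(2N)/n}.$$
Take $\varepsilon=1/n$. By McDiarmid's inequality, with probability at least $1-\delta$ the supremum exceeds its mean by at most $L_R\sqrt{2\log(1/\delta)/n}$.

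On this event, $\sup_\Pi|\hat V-V_{D,R}|\le\varepsilon_n$. Since $0\le V_{\inf}-V_{D,R}\le s_{D,R}$, the two-sided bound follows. Then
$$V_{\inf}(\hat\pi)\ge\hat V(\hat\pi)-\varepsilon_n\ge\sup_\Pi V_{\inf}-s_{D,R}-2\varepsilon_n.$$
Under the stated growth condition, $R_n\le n$ for large $n$. Taking $\delta=1/n$ gives $\varepsilon_n\to0$, which proves both consistency claims. ∎
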